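# A Short Proof of the Convergence and Complexity of the sGS-HPR Algorithm for DC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sGS-HPR algorithm of Wang et al. solves the linear programs of DC optimal power flow (DCOPF) by combining a symmetric Gauss–Seidel (sGS) sweep with the Halpern Peaceman–Rachford (HPR) iteration. Its main theorem gives convergence and an $O(1/k)$ bound on the Karush–Kuhn–Tucker (KKT) residual. The theorem assumes that a KKT point exists, that the equality constraints have full row rank, and that the penalty parameter is fixed, with no restarts. The existing proof passes through the sGS decomposition theorem, the theory of degenerate proximal point methods, and the theorems of Wittmann and Lieder. This work proves the same theorem, under the same assumptions and with no loss in the constants, without invoking any of these results. The sweep is analyzed by subtracting two linear equations. One quadratic identity and two telescoping sums then give both the rate and the convergence. The operation count for DCOPF is also recovered, for grids with at least one branch and with the spectral parameter of the algorithm given.**

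***Index Terms*—DC optimal power flow, Halpern iteration, Peaceman–Rachford splitting, symmetric Gauss–Seidel sweep, KKT residual, iteration complexity**

## I. Introduction

### A. Background

Multi-period DCOPF models with renewable generators and energy storage lead to very large linear programs. Wang et al. [1] designed the sGS-HPR algorithm to solve them on GPUs. It updates the equality and inequality multipliers separately in an sGS sweep, reflects the result, and averages it with the starting point as in Halpern's iteration [2].

The main theoretical result is [1, Theorem 1], an explicit $O(1/k)$ bound on the fixed-point and KKT residuals. The bound is expressed through the limit of the iterates, so a complete proof must also show that they converge [1, Proposition 4]. The operation count in [1, Theorem 2] is a consequence.

### B. Previous Research

The proof in [1] follows the framework of Sun, Yuan, Zhang and Zhao [3] and has five stages:

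1. The sweep is identified with one proximal minimization through the sGS decomposition of Li, Sun and Toh [4], [5].
2. The algorithm is identified with a degenerate proximal point method, whose resolvent is shown to be single-valued and Lipschitz continuous.
3. The reduction of Bredies et al. [6] yields a nonexpansive operator on an auxiliary space.
4. Wittmann's convergence theorem [7] and Lieder's rate [8] are applied in that space.
5. The conclusions are transferred back to the original variables.

Recent accounts of HPR methods [9], [10] rely on the same framework.

Related analyses with semidefinite preconditioners appear in [11]–[14]. The closest are [13] and [14], which treat more general algorithms. In [13], nonexpansiveness is proved directly in the seminorm, and Euclidean estimates are recovered from the Lipschitz continuity of the resolvent. In [14], convergence is proved without quoting [7], by means of the reduction of [6], the projection onto the solution set, and a lemma of Xu on recursive inequalities. For the Halpern rate alone, short potential-function proofs are known [15], [16].

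### C. Contributions

We prove [1, Proposition 4 and Theorem 1] using only textbook facts about convex functions and projections. The argument is contained in Appendices B–E and rests on three simplifications.

i) **One identity for the rate and the convergence**: Both follow by expanding $|(k+1)u-ku'|^2$ and summing. The limit is found as a cluster point nearest to the starting point. Neither the convexity of the solution set nor a projection onto it is needed.

ii) **No resolvent**: The sweep depends on its input only through three vectors, and the seminorm in the theorem measures exactly these vectors. Convergence of the inputs in the seminorm therefore gives ordinary convergence of the outputs. Maximal monotonicity and the reduced operator play no role.

iii) **No decomposition theorem**: The only inclusion we need follows by subtracting the two linear equations of the sweep. The same inclusion bounds the KKT residual.

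Section II describes the model, and Section III states the algorithm and its convergence properties. Section IV derives the operation count. Section V compares the proofs and credits the known ingredients, and Section VI concludes.

*Notation.* We write $A^*$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf 1$ for a vector of ones. For $\mathcal M\succeq0$, let $\|w\|_{\mathcal M}=\langle w,\mathcal Mw\rangle^{1/2}$. A nonempty closed convex set $K$ has indicator $\delta_K$, support function $\delta_K^*$, normal cone $\mathcal N_K$ and projection $\Pi_K$. We use the standard facts that projections are nonexpansive, that subdifferentials of convex functions are monotone, and that (see [17, Theorem 23.5])

$$u=\Pi_K(u+v)\iff v\in\mathcal N_K(u)\iff u\in\partial\delta_K^*(v). \tag{1}$$

## II. Mathematical Model

### A. The DCOPF Constraints

This subsection is needed only for Proposition 1 and Section IV. The model of [1] has $T$ periods, $N_L$ branches, $N_G$ conventional generators, $N_{RG}$ renewable generators and $N_{ESS}$ storage units. Put $N=N_G+N_{RG}+N_{ESS}\ge1$.

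The variables of period $t$ are the outputs $p_t^{G},p_t^{RG}$, the discharging and charging powers $p_t^{dc},p_t^{ch}$, and the reserves $ru_t,rd_t\in\mathbb R^{N_G}$. Define the injections and the changes in stored energy by

$$\pi_t=(p_t^G,\;p_t^{RG},\;p_t^{dc}-p_t^{ch})\in\mathbb R^N,\qquad e_{t,i}=\beta_i\,p_{t,i}^{ch}-\alpha_i\,p_{t,i}^{dc}.$$

Here $\alpha_i=\Delta t/\eta_i^{dc}>0$ and $\beta_i=\Delta t\,\eta_i^{ch}>0$ are determined by the period length and the efficiencies.

The equality constraints are

$$\mathbf 1^*\pi_t=\text{total demand in period }t\quad(1\le t\le T),\qquad \sum_{t=1}^Te_t=0. \tag{2}$$

The inequality constraints place constant one- or two-sided bounds on

$$\Phi\pi_t,\quad \sum_{\tau\le t}e_\tau,\quad p_t^G-p_{t-1}^G\ \ (t\ge2),\quad p_t^G+ru_t,\quad p_t^G-rd_t,\quad \mathbf 1^*ru_t,\quad \mathbf 1^*rd_t, \tag{3}$$

where $\Phi\in\mathbb R^{N_L\times N}$ contains the shift factors. All variables lie in a box, and the cost is affine.

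### B. The Compact Form

The model is an instance of

$$\min_{x\in\mathbb R^n}\{\langle c,x\rangle:\ A_1x=b_1,\ A_2x\ge b_2,\ x\in C\}, \tag{4}$$

where $A_i\in\mathbb R^{m_i\times n}$ and $C$ is a nonempty closed box. Let $A=[A_1;A_2]$, $b=[b_1;b_2]$, $m=m_1+m_2$ and $D=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$. The dual problem is

$$\min_{y,z}\{-\langle b,y\rangle+\delta_D(y)+\delta_C^*(-z):\ A^*y+z=c\}. \tag{5}$$

The algorithm solves linear systems with matrix $A_1A_1^*$. The next proposition, proved in ***Appendix A***, describes them for DCOPF.

**Proposition 1.** *For the constraints (2), $A_1$ has full row rank if and only if*

$$\mu:=N_G+N_{RG}+\sum_{i=1}^{N_{ESS}}\frac{(\alpha_i-\beta_i)^2}{\alpha_i^2+\beta_i^2}>0 .$$

*In particular, this holds whenever the grid has a generator. If $\mu>0$, a system with matrix $A_1A_1^*$ can be solved in $O(T+N_{ESS})$ floating-point operations (flops).*

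## III. The sGS-HPR Algorithm and Its Analysis

Throughout this section, (4) is any problem in which $A_1$ has full row rank. As in [1], fix $\sigma>0$ and a symmetric matrix $\mathcal S_2\succeq0$ such that $Q:=A_2A_2^*+\mathcal S_2\succ0$.

### A. The Algorithm

Write $w=(y,z,x)$ with $y=(y_1,y_2)$, and let

$$L_\sigma(y,z;x)=-\langle b,y\rangle+\delta_D(y)+\delta_C^*(-z)+\langle x,A^*y+z-c\rangle+\frac\sigma2\|A^*y+z-c\|^2 .$$

In each minimization below, terms that do not involve the minimized variable are omitted.

> **Algorithm 1** (sGS-HPR, [1, Algorithm 2]). Start from any $w^0\in\mathbb R^m\times\mathbb R^n\times\mathbb R^n$. For $k=0,1,\dots$:
>
> Step 1. $\bar z^{k+1}=\arg\min_z L_\sigma(y^k,z;x^k)$.
>
> Step 2. $\bar x^{k+1}=x^k+\sigma(A^*y^k+\bar z^{k+1}-c)$.
>
> Step 3.1. $\bar y_1^{k+1/2}=\arg\min_{y_1}L_\sigma(y_1,y_2^k,\bar z^{k+1};\bar x^{k+1})$.
>
> Step 3.2. $\bar y_2^{k+1}=\arg\min_{y_2}\{L_\sigma(\bar y_1^{k+1/2},y_2,\bar z^{k+1};\bar x^{k+1})+\frac\sigma2\|y_2-y_2^k\|_{\mathcal S_2}^2\}$.
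>
> Step 3.3. $\bar y_1^{k+1}=\arg\min_{y_1}L_\sigma(y_1,\bar y_2^{k+1},\bar z^{k+1};\bar x^{k+1})$.
>
> Step 4. $\hat w^{k+1}=2\bar w^{k+1}-w^k$.
>
> Step 5. $w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\hat w^{k+1}$.

Let $Jw=\bar w=(\bar y,\bar z,\bar x)$ be the result of Steps 1–3 applied to $w$, which we call one *sweep*. Let $Fw=2Jw-w$. Thus $\bar w^{k+1}=Jw^k$ and $\hat w^{k+1}=Fw^k$.

In view of Step 2, the optimality condition of Step 1 is $\bar x\in\partial\delta_C^*(-\bar z)$. By (1), Steps 1 and 2 therefore amount to

$$\bar x=\Pi_C(g),\qquad \bar z=(\bar x-g)/\sigma,\qquad\text{where } g=x+\sigma A^*y-\sigma c. \tag{6a}$$

Put $h=(h_1,h_2)=(b-A\bar x)/\sigma+A(c-\bar z)$. Up to a constant, $L_\sigma(\cdot,\bar z;\bar x)/\sigma$ equals $\frac12\|A^*\cdot\|^2-\langle h,\cdot\rangle+\delta_D$. With $y_1'$ denoting the result of Step 3.1, the optimality conditions of Steps 3.1–3.3 are

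$$A_1A_1^*y_1'=h_1-A_1A_2^*y_2, \tag{6b}$$

$$h_2-A_2A_1^*y_1'+\mathcal S_2y_2-Q\bar y_2\in\mathcal N_{\mathbb R_+^{m_2}}(\bar y_2), \tag{6c}$$

$$A_1A_1^*\bar y_1=h_1-A_1A_2^*\bar y_2. \tag{6d}$$

### B. Properties of One Sweep

The KKT operator and the KKT residual used in [1] are

$$\mathcal Tw=\begin{pmatrix}Ax-b+\mathcal N_D(y)\\ x-\partial\delta_C^*(-z)\\ c-A^*y-z\end{pmatrix},\qquad \mathcal R(w)=\begin{pmatrix}y-\Pi_D(y-Ax+b)\\ x-\Pi_C(x-z)\\ c-A^*y-z\end{pmatrix}.$$

By (1), $0\in\mathcal Tw$ if and only if $\mathcal R(w)=0$. Such a $w$ is a *KKT point*. Its components solve (4) and (5), since they are feasible and give equality in the weak duality bound $\langle c,x\rangle\ge\langle b,y\rangle-\delta_C^*(-z)$.

Let $P=A_1^*(A_1A_1^*)^{-1}A_1$, an orthogonal projector, and set

$$\mathcal T_1=\operatorname{diag}(0,\ A_2PA_2^*+\mathcal S_2),\qquad \mathcal M=\begin{bmatrix}\sigma(AA^*+\mathcal T_1)&0&A\\0&0&0\\A^*&0&\sigma^{-1}I\end{bmatrix}.$$

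These are the matrices in [1, (21) and (26)], because the product defining the sGS operator in [1, (20)] multiplies out to $\operatorname{diag}(0,A_2PA_2^*)$. Expanding the quadratic form gives

$$\|w\|_{\mathcal M}^2=\frac1\sigma\|x+\sigma A^*y\|^2+\sigma\|y\|_{\mathcal T_1}^2,\qquad \|y\|_{\mathcal T_1}^2=\|PA_2^*y_2\|^2+\|\mathcal S_2^{1/2}y_2\|^2. \tag{7}$$

In particular, $\mathcal M\succeq0$. The next two propositions are proved in ***Appendices B*** and ***C***.

**Proposition 2.** *For every $w$, the point $\bar w=Jw$ satisfies*

$$\mathcal M(w-\bar w)\in\mathcal T\bar w. \tag{8}$$

**Proposition 3.** *There is a constant $L$ such that, for all $w$ and $w'$:*

*(i) $\|Fw-Fw'\|_{\mathcal M}\le\|w-w'\|_{\mathcal M}$, and $\|Fw-w\|_{\mathcal M}=0$ if $w$ is a KKT point;*

*(ii) $\|\mathcal R(Jw)\|\le\frac12\|\mathcal M\|^{1/2}\,\|w-Fw\|_{\mathcal M}$;*

*(iii) $\|Jw-Jw'\|\le L\|w-w'\|_{\mathcal M}$.*

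### C. Convergence Properties

The following proposition contains the cases of the theorems of Lieder and Wittmann that we need. It is proved from scratch in ***Appendix D***.

**Proposition 4.** *Let $|\cdot|$ be the seminorm defined by a positive semidefinite matrix on $\mathbb R^d$. Let $F:\mathbb R^d\to\mathbb R^d$ be any map that is nonexpansive for $|\cdot|$, and suppose that $Z=\{p:|Fp-p|=0\}$ is nonempty. If $u^{k+1}=\frac1{k+2}u^0+\frac{k+1}{k+2}Fu^k$ for all $k\ge0$, then:*

*(i) $|u^k-Fu^k|\le 2|u^0-p|/(k+1)$ for all $p\in Z$ and $k\ge0$;*

*(ii) $|u^k-q|\to0$ for some $q\in Z$.*

The remaining hypothesis is the one made in [1].

**Assumption 1.** *A KKT point exists.*

Propositions 3 and 4 give the main theorem, as shown in ***Appendix E***.

**Theorem 1.** *Suppose that $A_1$ has full row rank and Assumption 1 holds. Then the sequence $\{\bar w^k\}$ of Algorithm 1 converges to a KKT point $w^*$. Moreover, let $w^\circ$ be any KKT point, for instance $w^*$, and let $R_0=\|w^0-w^\circ\|_{\mathcal M}$. For all $k\ge0$,*

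$$\|w^k-\hat w^{k+1}\|_{\mathcal M}\le\frac{2R_0}{k+1} \tag{9}$$

*and*

$$\|\mathcal R(\bar w^{k+1})\|\le\frac{\|\mathcal M\|^{1/2}R_0}{k+1}\le\frac{\kappa R_0}{k+1},\qquad \kappa:=\frac{\sigma\left(\|A^*\|+\|\sqrt{\mathcal T_1}\|\right)+1}{\sqrt\sigma}. \tag{10}$$

**Remark 1.** *The convergence statement is [1, Proposition 4]. Inequality (9) and the outer inequality in (10) are the two assertions of [1, Theorem 1]. As there, the theorem concerns exact arithmetic and a fixed $\sigma$, without restarts.*

## IV. Implementation and Computational Complexity

### A. Closed-form Updates

Take $\mathcal S_2=\lambda I-A_2A_2^*$, where $\lambda\ge\|A_2\|^2$ is a given positive number. The choice in [1] is $\lambda=\|A_2\|^2$, and the cost of computing it is not counted there or here. Then $Q=\lambda I$, and (6c) becomes

$$\bar y_2=\Pi_{\mathbb R_+^{m_2}}\Big(y_2+\lambda^{-1}\big(h_2-A_2(A_1^*y_1'+A_2^*y_2)\big)\Big).$$

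An iteration thus requires a fixed number of products with $A_1$, $A_2$ and their transposes, two solves with $A_1A_1^*$, and $O(m+n)$ further flops.

### B. Computational Complexity Analysis

**Theorem 2.** *Consider the DCOPF model with $N_L\ge1$, under the hypotheses of Theorem 1 and with $\mathcal S_2$ as above. For $\varepsilon>0$, we have $\|\mathcal R(\bar w^{k+1})\|\le\varepsilon$ at every loop index $k\ge0$ with $k\ge\lceil\kappa R_0/\varepsilon-1\rceil$. This accuracy is reached in*

$$O\Big(\Big(1+\frac{\kappa R_0}{\varepsilon}\Big)\,T\,N_L\,(N_G+N_{RG}+N_{ESS})\Big)\ \text{flops}.$$

*Proof:* The first claim follows from (10). To apply $A$, one evaluates the linear expressions in (2) and (3). The products $\Phi\pi_t$ take $O(TN_LN)$ flops in total. All the others take $O(TN)$ flops when $\sum_{\tau\le t}e_\tau$ is computed as a running sum. Applying $A^*$ has the same cost, with $\Phi^*$ in place of $\Phi$ and the running sums taken backward in time.

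Finally, $m+n=O(T(N_L+N))$, and Proposition 1 covers the two solves. Each iteration therefore costs $O(TN_LN)$ flops. ■

This is [1, Theorem 2], with the loop index starting at zero as in its proof. The added $1$ only matters when $\varepsilon>\kappa R_0$, in which case one iteration suffices.

## V. Comparison with Earlier Proofs

Table I shows what replaces each part of the proof in [1, Appendices B–E].

**TABLE I. Ingredients of the two proofs**

| Task | Proof in [1] | This work |
|---|---|---|
| Handling the sGS sweep | Block triangular factorization and $AA^*+\mathcal T_1\succ0$ | Subtracting (6d) from (6b) |
| Nonexpansiveness | Admissibility of $\mathcal M$ and the reduced operator of [3], [6] | The computation (12) |
| Fixed-point rate | Lieder's theorem | Identity (13), summed |
| Convergence in the seminorm | Wittmann's theorem | Identity (13), summed, and one cluster point |
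| Convergence of $\bar w^k$ | Single-valuedness and Lipschitz continuity of $(\mathcal M+\mathcal T)^{-1}$ | Comparing (6) with (7) |
| KKT residual | Separate estimates of the components | The inclusion (8) |

Several ingredients are known:

- The matrix $\mathcal M$, the inclusion (8) for semi-proximal methods, and nonexpansiveness in the seminorm are found in [3], which builds on [6].
- The elimination in Appendix B is a direct two-block form of the Schur complement idea of [4].
- An estimate like Proposition 3(iii) is derived from the resolvent in [13, (3.20)].
- Identity (13) is the standard formula for the squared norm of an affine combination. Its convex form has been used in convergence proofs for Halpern's iteration, for example in [18].
- The proof of Proposition 4(i) sums the same inequalities as Lieder's proof [8] and the potential-function proofs [15], [16]. Only the arrangement differs: it avoids expanding inner products, and its identity serves again in part (ii).
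- Inequality (15) is an averaged analogue of the Pythagorean inequality for the implicit approximations in [2].

To our knowledge, two steps have not been used in this setting. One is the deduction of convergence from (15) at a nearest cluster point. The other is reading Proposition 3(iii) directly from the sweep. Together they dispense with Wittmann's theorem, the reduced operator and the analysis of the resolvent. They also avoid the projection argument and the recursion lemma of [14]. We do not recover the inexact iterations or general weights treated there.

## VI. Conclusion

For a fixed penalty parameter, full-row-rank equality constraints and a nonempty KKT set, the convergence and the $O(1/k)$ KKT bound of sGS-HPR follow from its optimality conditions and one quadratic identity. The structure of DCOPF enters only through the rank condition and the cost of an iteration.

## Appendix

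### Appendix A: Proof of Proposition 1

*Proof:* Taking inner products of the rows in (2) gives

$$A_1A_1^*=\begin{bmatrix}aI_T&\mathbf 1d^*\\ d\,\mathbf 1^*&E\end{bmatrix},$$

where $a=N+N_{ESS}$, $d_i=-(\alpha_i+\beta_i)$ and $E=T\operatorname{diag}(\alpha_i^2+\beta_i^2)\succ0$.

Put $\theta=d^*E^{-1}d$. Since $2(\alpha_i^2+\beta_i^2)-(\alpha_i+\beta_i)^2=(\alpha_i-\beta_i)^2$, we have $a-T\theta=\mu$. The Schur complement of $E$ is $aI_T-\theta\mathbf 1\mathbf 1^*$. It multiplies $\mathbf 1$ by $\mu$ and vectors orthogonal to $\mathbf 1$ by $a>0$. This proves the rank claim.

If $\mu>0$, the solution $(y_{11},y_{12})$ for a right-hand side $(r_1,r_2)$ is given by

$$\tilde r=r_1-(d^*E^{-1}r_2)\mathbf 1,\qquad y_{11}=\frac1a\Big(\tilde r+\frac\theta\mu(\mathbf 1^*\tilde r)\mathbf 1\Big),\qquad y_{12}=E^{-1}\big(r_2-(\mathbf 1^*y_{11})d\big).$$

These formulas take $O(T+N_{ESS})$ flops. ■

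The corresponding formula [1, (39)] has a sign error: its term $1/(d^{\mathrm T}D_2^{-1}d)$ should carry a minus sign. This does not affect the operation count.

### Appendix B: Proof of Proposition 2

*Proof:* Put $s=c-A^*\bar y-\bar z$. Step 2 gives $s=A^*(y-\bar y)+(x-\bar x)/\sigma$, so

$$\mathcal M(w-\bar w)=(r,0,s),\qquad r:=\sigma As+\sigma\mathcal T_1(y-\bar y).$$

The third row of (8) is the definition of $s$. The second is the optimality condition $\bar x\in\partial\delta_C^*(-\bar z)$ of Step 1.

For the first row, subtract (6d) from (6b) and apply $A_1^*(A_1A_1^*)^{-1}$ to obtain

$$A_1^*y_1'=A_1^*\bar y_1-PA_2^*(y_2-\bar y_2).$$

Insert this into (6c). Together with (6d), the result reads

$$h-AA^*\bar y+\mathcal T_1(y-\bar y)\in\mathcal N_D(\bar y).$$

Since $\sigma(h-AA^*\bar y)=b-A\bar x+\sigma As$, multiplication by $\sigma$ gives

$$b-A\bar x+r\in\mathcal N_D(\bar y), \tag{11}$$

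which is the first row of (8). ■

### Appendix C: Proof of Proposition 3

*Proof:* (i) The operator $\mathcal T$ is monotone, being the subdifferential of $\delta_D(y)+\delta_C^*(-z)$ plus an affine map with skew-symmetric linear part. Let $(w,\bar w)$ and $(w',\bar w')$ be any two pairs satisfying (8), and put $\Delta=w-w'$ and $\bar\Delta=\bar w-\bar w'$. Then

$$\|\Delta\|_{\mathcal M}^2-\|2\bar\Delta-\Delta\|_{\mathcal M}^2=4\langle\bar\Delta,\mathcal M(\Delta-\bar\Delta)\rangle\ge0. \tag{12}$$

The pairs $(w,Jw)$ and $(w',Jw')$ give the first claim. If $w$ is a KKT point, then $(w,w)$ also satisfies (8), and comparing it with $(w,Jw)$ gives the second.

(ii) Use the notation of Appendix B. By (11) and (1), $\bar y=\Pi_D(\bar y-A\bar x+b+r)$, so the first block of $\mathcal R(\bar w)$ has norm at most $\|r\|$. The second block is $0$ by (1), and the third is $s$. Hence

$$\|\mathcal R(\bar w)\|\le\|\mathcal M(w-\bar w)\|\le\|\mathcal M\|^{1/2}\|w-\bar w\|_{\mathcal M}=\tfrac12\|\mathcal M\|^{1/2}\|w-Fw\|_{\mathcal M}.$$

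(iii) Since $A_1=A_1P$, the input $w$ enters (6a)–(6d) only through

$$x+\sigma A^*y,\qquad PA_2^*y_2,\qquad \mathcal S_2^{1/2}y_2 .$$

By (7), each of these linear functions of $w$ is bounded in norm by a constant times $\|w\|_{\mathcal M}$. The output $Jw$ is obtained from them by affine maps and two projections. One projection is $\Pi_C$. The other comes from (6c), which says that $\bar y_2$ is the projection of $Q^{-1}(h_2-A_2A_1^*y_1'+\mathcal S_2y_2)$ onto $\mathbb R_+^{m_2}$ in the norm $\|\cdot\|_Q$. All these maps are Lipschitz continuous, and so is their composition. ■

### Appendix D: Proof of Proposition 4

*Proof:* Both parts use the identity

$$|(k+1)u-ku'|^2=(k+1)|u|^2-k|u'|^2+k(k+1)|u-u'|^2. \tag{13}$$

Fix $p\in Z$ and move the origin to $p$. This preserves the recursion, and now $|Fu|\le|u|$ for all $u$. With the convention $u^{-1}=u^0$, the recursion reads

$$(k+1)u^k=u^0+kFu^{k-1},\qquad k\ge0. \tag{14}$$

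(i) Let $v^k=(k+1)u^k-ku^{k-1}$, so that $v^0=u^0$. By (14),

$$v^{k+1}=(k+1)Fu^k-kFu^{k-1}=u^0+(k+1)(Fu^k-u^k).$$

Put $\gamma_k=|u^k|^2-|Fu^k|^2\ge0$. Apply (13) to $v^k$ and to the first expression for $v^{k+1}$, and subtract. Since $|Fu^k-Fu^{k-1}|\le|u^k-u^{k-1}|$,

$$|v^k|^2-|v^{k+1}|^2\ge(k+1)\gamma_k-k\gamma_{k-1}.$$

Both sides telescope, giving $|u^0|^2-|v^{k+1}|^2\ge(k+1)\gamma_k\ge0$. Therefore

$$(k+1)|Fu^k-u^k|=|v^{k+1}-u^0|\le2|u^0|,$$

which is (i).

(ii) By (14), $u^0=(k+1)u^k-kFu^{k-1}$ and $k(u^k-Fu^{k-1})=u^0-u^k$. Applying (13), with $|Fu^{k-1}|\le|u^{k-1}|$ and $k(k+1)\ge k^2$, gives

$$|u^0|^2\ge(k+1)|u^k|^2-k|u^{k-1}|^2+|u^k-u^0|^2 .$$

Sum over the indices $0,\dots,k$, divide by $k+1$, and restore the origin:

$$|u^k-p|^2+\frac1{k+1}\sum_{j=0}^k|u^j-u^0|^2\le|u^0-p|^2\qquad\text{for every }p\in Z. \tag{15}$$

In particular, $\{u^k\}$ is bounded for $|\cdot|$. Let $\rho=\liminf_k|u^k-u^0|$. Apply the Bolzano–Weierstrass theorem, modulo the kernel of $|\cdot|$, to a subsequence along which this lower limit is attained. It yields a point $q$ with $|q-u^0|=\rho$ and a subsequence along which $|u^k-q|\to0$. Along this subsequence, part (i) gives

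$$|Fq-q|\le2|u^k-q|+|Fu^k-u^k|\to0,$$

so $q\in Z$.

Now take $p=q$ in (15). The right side equals $\rho^2$, and the averages on the left have lower limit at least $\rho^2$. Hence $|u^k-q|\to0$ along the whole sequence. ■

The choice of $v^k$ is suggested by the affine case. There $u^k$ is known to be the mean of $u^0,Fu^0,\dots,F^ku^0$ [9, Proposition 3.4], so $v^k=F^ku^0$.

### Appendix E: Proof of Theorem 1

*Proof:* By Proposition 3(i) and Assumption 1, Proposition 4 applies to $u^k=w^k$ with $|\cdot|=\|\cdot\|_{\mathcal M}$, and $Z$ contains every KKT point. Proposition 4(i) is then (9), and Proposition 3(ii) turns (9) into the first inequality of (10). The second holds because (7) gives

$$\|w\|_{\mathcal M}\le\frac{\|x\|}{\sqrt\sigma}+\sqrt\sigma\,\|A^*y\|+\sqrt\sigma\,\|\sqrt{\mathcal T_1}\,y\|\le\kappa\|w\|$$

for all $w$, that is, $\|\mathcal M\|^{1/2}\le\kappa$.

Finally, Proposition 4(ii) provides $q\in Z$ with $\|w^k-q\|_{\mathcal M}\to0$. By Proposition 3(iii), $\bar w^{k+1}=Jw^k\to Jq=:w^*$. By Proposition 3(ii), $\mathcal R(w^*)=0$, so $w^*$ is a KKT point. ■
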